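# Exact Accuracy for Sale: Truthful Approximation Schemes under a Hard Variance Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A data analyst buys unbiased, uncorrelated estimates of a statistic from $n$ providers. She may skip a provider or buy from him at one of $m$ variance levels, and his cost for each level is private. She wants a combined estimate of variance at most $\alpha$ at low total cost. The truthful-in-expectation mechanism of Cummings, Ligett, Roth, Wu and Ziani can overshoot $\alpha$, and its bound on the overshoot is small only when $n$ is large compared with the spread of the menu.

We remove the overshoot for every $n$, every menu and every attainable $\alpha$. Our first mechanism is universally truthful, meets the target on every run, has expected cost at most $(1+\varepsilon)\mathrm{OPT}$, and runs in fully polynomial worst-case time. It is a black-box reduction that works for any upward-closed constraint on ordered levels that has a deterministic FPTAS. Our second mechanism is deterministic and fully polynomial, but needs a public cost cap $U$. Whenever $\mathrm{OPT}\le U$, it meets the target at cost at most $\mathrm{OPT}+\varepsilon U$. Some loss in cost is necessary unless P = NP.

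## 1 Introduction

We study a *data analyst* who has promised an estimate of a given accuracy and must assemble it from data held by strategic providers. Each provider can deliver an unbiased estimate at several variance levels, and may misreport what each level costs him. The analyst chooses what to buy and what to pay, with the aim of minimizing the providers' total cost.

Cummings, Ligett, Roth, Wu and Ziani [6] introduced this problem. Their mechanism is truthful in expectation, and its expected cost is the value of a linear relaxation, which is at most the optimal cost $\mathrm{OPT}$. Its variance is at most $(1+\varepsilon)\alpha$ provided that

$$n\ \ge\ \left(\frac{v_{\max}}{v_{\min}}-1\right)\left(\frac1\varepsilon+1\right),$$

where $v_{\max}$ and $v_{\min}$ are the extreme variances on the menu. They show that their mechanism needs $n$ to grow with $v_{\max}/v_{\min}$. This is restrictive in both of their motivating applications:

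- Individuals may sell data with added noise. Offering a very private option makes $v_{\max}$ large, which weakens the guarantee.
- Organizations may sell samples of different sizes. If the sizes range from $1$ to $m$, the condition calls for about $m/\varepsilon$ organizations, when there may be only a handful.

### 1.1 Our Results and Techniques

We meet the variance target exactly, with no condition on the number of providers or the spread of the menu.

**Theorem 1** (Informal)**.** *For every finite menu, attainable target $\alpha$ and $\varepsilon\in(0,1]$, the following mechanisms exist. Both run in worst-case time polynomial in the input length and $1/\varepsilon$.*

1. *A universally truthful mechanism with variance at most $\alpha$ on every run and expected cost at most $(1+\varepsilon)\mathrm{OPT}$. If no provider is indispensable, it is individually rational on every run, and its expected total payment is at most $1+\varepsilon$ times that of exact VCG.*
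2. *Given a public cap $U$, a deterministic, truthful, individually rational mechanism that makes a purchase whenever $\mathrm{OPT}\le U$. Every purchase has variance at most $\alpha$ and cost at most $\mathrm{OPT}+\varepsilon U$.*

The first mechanism cannot come from the approach of [6]. Unless P = NP, no efficient maximal-in-distributional-range (MIDR) rule meets the target within any finite factor of the optimal cost (Appendix A).

Instead, we offer each provider his own price list, computed from approximate solutions for the other providers. These lists need not be consistent with one another. We tilt each list so that its error always favors higher accuracy. Every provider then supplies at least as much as in an exact weighted optimum, although we never compute that optimum. Near a tie, many providers could oversupply at once, and small random weights make the expected waste negligible. Only monotonicity of the constraint is used, so the result is a general reduction.

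The second mechanism gives a small bonus to assignments that remain feasible when precisions are rounded down to a coarse grid. Spare precision can then be exchanged for a larger bonus. As a result, a dynamic program with short lists finds the exact optimum of the modified objective. For sample-size menus with nondecreasing costs, the running time is polynomial in $\log m$.

Unlike [6], we allow a small excess in cost, and Appendix A shows that the two guarantees cannot both be exact. We do not obtain a deterministic multiplicative approximation scheme without a cap.

### 1.2 Related Work

Data procurement has been studied with a single private cost per seller [10, 15, 5], with costly effort [3], and with uncertain data quality [11]. These models do not combine an arbitrary private cost for each level with a hard variance target.

Our problem is a multi-parameter covering problem. For single-parameter covering, which includes the case $m=1$, Briest, Krysta and Vöcking [2] give truthful FPTASs. The multi-unit scheme of Kothari, Parkes and Suri [12] is only approximately truthful. The closest earlier result is due to Dughmi and Roughgarden [9], who turn an FPTAS for a packing problem into a truthful-in-expectation FPTAS. For covering they obtain only an additive guarantee, and they observe that MIDR rules cannot give a multiplicative one. Minooei and Swamy [13] give constant and logarithmic factors for particular multi-parameter covering problems. When each agent's options are totally ordered, Theorem 2 gives the multiplicative $1+\varepsilon$ guarantee for covering, with universal truthfulness. We know of no earlier such result.

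The packing counterpart of our problem is the multi-unit auction. It has a deterministic PTAS for explicit bids [8], a truthful-in-expectation FPTAS [7], and a universally truthful approximation scheme [17]. These guarantees do not transfer. Approximating the savings from a maximal purchase does not approximate the remaining cost, and the randomized schemes may withhold allocations, which here would break the variance constraint.

We borrow several ideas. Giving each agent his own version of VCG is Vöcking's *subjective VCG* [17]. Our use of random weights is a form of isolation [14, 1], and the tilting argument is an instance of monotone comparative statics [16]. Rewarding divisibility by powers of two, together with the exchange argument that exploits it, is due to Dobzinski and Dughmi [7], whose reward is a probability of allocation. Vöcking [17] uses additive rewards together with random perturbations. Section 5 shows that, under a cap, no randomness is needed.

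## 2 Preliminaries and Model

The menu consists of rational variances $v_1>\dots>v_m>0$ and is part of the input. Level $j$ has *precision* $q_j=1/v_j$. Level $0$, with $q_0=0$, means buying nothing. Provider $i$ has rational costs $c_{ij}\ge0$, with $c_{i0}=0$. Costs need not be monotone in $j$.

As in [6], the estimates $\mu_i$ are unbiased and uncorrelated, costs carry no information about the data, and providers can misreport only their costs. An *assignment* is a vector $x\in\{0,\dots,m\}^n$. Its cost and precision are

$$c(x)=\sum_i c_{ix_i},\qquad Q(x)=\sum_i q_{x_i}.$$

The model of [6] requires a purchase from everyone. Allowing level $0$ can only lower the optimal cost, and Remark 1 covers compulsory purchases.

### 2.1 Mechanism Design Basics

A mechanism maps reported costs to an assignment and payments $p_i$. A provider's utility is his payment minus his true cost.

**Definition 1** (Truthfulness)**.** A deterministic mechanism is *truthful* if reporting true costs maximizes each provider's utility, whatever the others report. A randomized mechanism is *universally truthful* if it is truthful for every fixed outcome of its coins.

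**Definition 2** (Individual Rationality)**.** A mechanism is *individually rational* for a provider if his utility from truthful reporting is nonnegative on every run.

Both notions are stronger than the in-expectation versions used in [6].

## 3 Rewriting the Program

We use the standard formula for inverse-variance weighting.

**Lemma 1** ([6, Lemma 1])**.** *If $Q(x)>0$, the minimum-variance convex combination of the purchased estimates is $\widehat\mu=\sum_{i:x_i>0}q_{x_i}\mu_i/Q(x)$, and its variance is $1/Q(x)$.*

With $D=1/\alpha$, the analyst's problem is therefore

$$\mathrm{OPT}=\min_{x\in\mathcal F}c(x),\qquad \mathcal F=\{x:Q(x)\ge D\}.\tag{1}$$

We assume that the target is attainable, so $\mathcal F\neq\emptyset$.

More generally, a *covering constraint* is a nonempty set $\mathcal F\subseteq\{0,\dots,m\}^n$ that is closed under raising coordinates. An *FPTAS* for $\mathcal F$ is a deterministic algorithm that takes costs as above and $\delta\in(0,1]$, and returns a member of $\mathcal F$ of cost at most $(1+\delta)\mathrm{OPT}$. It runs in time polynomial in the input length and $1/\delta$.

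**Lemma 2.** *The constraint in (1) has an FPTAS.*

*Proof.* This is the usual knapsack argument. For each value $L$ among the costs, allow only options of cost at most $L$. If $L=0$, test the assignment of highest allowed levels. Otherwise, round costs up to multiples of $\delta L/n$, and use dynamic programming to find an assignment of maximum precision for each of the $O(n^2/\delta)$ rounded totals. Return the cheapest feasible assignment found. When $L$ is the largest cost in an optimal assignment, rounding adds at most $\delta L\le\delta\,\mathrm{OPT}$. ∎

Next we write the problem from the viewpoint of one provider. Given positive weights $w_1,\dots,w_n$, define

$$F_{ij}=\min\Big\{\sum_{\ell\ne i}w_\ell c_{\ell x_\ell}\ :\ x\in\mathcal F,\ x_i=j\Big\}.$$

This quantity depends on neither $c_i$ nor $w_i$. Since $\mathcal F$ is upward closed, it is nonincreasing in $j$. It is finite exactly when $j\ge j_i$, for a threshold $j_i$ determined by $\mathcal F$. We call these levels *admissible*, and call provider $i$ *dispensable* if $j_i=0$. In (1), dispensability means $(n-1)q_m\ge D$.

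**Lemma 3.** *One call to an FPTAS, made without reading $c_i$, decides whether $j$ is admissible. If it is, the call gives a number $\widetilde F_{ij}$ with $F_{ij}\le\widetilde F_{ij}\le(1+\delta)F_{ij}$.*

*Proof.* Give each provider $\ell\neq i$ the costs $w_\ell c_\ell$. Give provider $i$ cost $0$ at levels up to $j$, and cost $H=1+2\sum_{\ell\ne i}w_\ell\max_{j'}c_{\ell j'}$ at higher levels. If $j$ is admissible, upward closure shows that the optimum is $F_{ij}$, and the returned cost is at most $(1+\delta)F_{ij}<H$. Otherwise the returned cost is at least $H$. ∎

## 4 A Universally Truthful Mechanism via Tilted Prices

Weighted VCG would assign provider $i$ a level minimizing $w_ic_{ij}+F_{ij}$. We replace $F_{ij}$ by an estimate that is inflated more at lower levels.

---

**Algorithm 1: Tilted Prices**

**Input:** reported costs, a covering constraint $\mathcal F$ with an FPTAS, and $\varepsilon\in(0,1]$.

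Let $K$ be the least power of two with $K\ge8n/\varepsilon^2$, and set

$$\gamma=\frac{\varepsilon}{8n},\qquad h=\frac\gamma K,\qquad \beta=\frac hK,\qquad \delta=\frac{\beta}{2(m+1)}.$$

1. Draw $w_1,\dots,w_n$ independently and uniformly from $\{1+h,1+2h,\dots,1+Kh\}$.
2. For each $i$ and each admissible $j$, use Lemma 3 to compute $G_{ij}=(1+\delta)^{m-j}\widetilde F_{ij}$.
3. Let $y_i$ be the highest admissible level minimizing $w_ic_{ij}+G_{ij}$.
4. Pay provider $i$ the amount $p_i=(G_{ij_i}-G_{iy_i})/w_i$.

**Output:** the assignment $y$ and, for constraint (1), the estimator of Lemma 1.

---

**Theorem 2.** *Let $\mathcal F$ be a covering constraint with an FPTAS. Algorithm 1 is universally truthful and runs in worst-case time polynomial in the input length and $1/\varepsilon$. Under truthful reports:*

1. *$y\in\mathcal F$ on every run. For constraint (1), the variance is thus at most $\alpha$ for every outcome of the coins.*
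2. *$\mathbb E[c(y)]\le(1+\varepsilon)\mathrm{OPT}$. Moreover, $c(y)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $1-\varepsilon$, and $c(y)\le(n+\varepsilon)\mathrm{OPT}$ always.*
3. *The mechanism is individually rational for every dispensable provider. If all providers are dispensable, the expected total payment is at most $1+\varepsilon$ times the total payment of exact VCG.*

For fixed weights, the prices $(G_{ij_i}-G_{ij})/w_i$ do not depend on provider $i$'s report. He receives a level that maximizes price minus reported cost, so the mechanism is universally truthful. It makes $n(m+1)$ calls to the FPTAS with $1/\delta=O(mn^3/\varepsilon^5)$, and all numbers have polynomial length. The subsections below prove the three numbered claims.

**Remark 1.** Theorem 2 also covers the following variants.

- *Compulsory purchases.* Add the requirement $x_i\ge1$ to (1), and disallow level $0$ in Lemma 2.
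- *Stratified estimation.* Suppose each provider samples one stratum $s$ with known population share $\pi_s$. The constraint becomes $\sum_s\pi_s^2/Q_s(x)\le\alpha$, where $Q_s$ is the precision bought in stratum $s$. For an FPTAS, round costs as in Lemma 2 and maximize each $Q_s$ for every rounded budget. A second dynamic program, over strata, then minimizes the variance for every rounded total.

### 4.1 Exact Feasibility

Fix the weights. Let $x\in\mathcal F$ minimize the weighted cost $\sum_iw_ic_{ix_i}$, and let $W$ be the minimum. The assignment $x$ is used only in the analysis. Since the weights lie in $[1,1+\gamma]$,

$$\mathrm{OPT}\le c(x)\le W\le(1+\gamma)\mathrm{OPT}.\tag{2}$$

For each provider $i$,

$$W=\min_{j\ge j_i}\,(w_ic_{ij}+F_{ij})=w_ic_{ix_i}+F_{ix_i}.\tag{3}$$

**Lemma 4.** *For every $i$, we have $y_i\ge x_i$ and $w_ic_{iy_i}+F_{iy_i}\le(1+\beta)W$.*

*Proof.* By Lemma 3, we can write $G_{ij}=\lambda_{ij}F_{ij}$ with

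$$(1+\delta)^{m-j}\le\lambda_{ij}\le(1+\delta)^{m-j+1}.$$

Hence $\lambda_{ij}$ is nonincreasing in $j$, and $1\le\lambda_{ij}\le(1+\delta)^{m+1}\le e^{\beta/2}\le1+\beta$. The error

$$E_{ij}=G_{ij}-F_{ij}=(\lambda_{ij}-1)F_{ij}$$

is a product of two nonnegative, nonincreasing sequences. So it is nonincreasing in $j$, and $0\le E_{ij}\le\beta F_{ij}$.

For admissible $j<x_i$, equation (3) gives

$$w_ic_{ij}+G_{ij}\ \ge\ W+E_{ij}\ \ge\ W+E_{ix_i}\ =\ w_ic_{ix_i}+G_{ix_i}.$$

The highest minimizer is therefore at least $x_i$. Finally,

$$w_ic_{iy_i}+F_{iy_i}\le w_ic_{iy_i}+G_{iy_i}\le W+E_{ix_i}\le(1+\beta)W.\qquad∎$$

Since $x\in\mathcal F$ and $\mathcal F$ is upward closed, $y\in\mathcal F$. This proves claim 1.

### 4.2 The Cost of Oversupply

**Lemma 5.** *There are random variables $e_i\ge0$ with $c_{iy_i}\le c_{ix_i}+e_i$ and $\mathbb E[e_i]\le4\,\mathrm{OPT}/K$.*

*Proof.* Condition on all weights except $w_i$. This fixes the numbers $F_{ij}$. For $t\ge0$, define

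$$\phi(t)=\min_{j\ge j_i}\,(t\,c_{ij}+F_{ij}),\qquad d(t)=\frac{\phi(t+h)-\phi(t)}h.$$

The function $\phi$ is nonnegative, nondecreasing and concave, so $d$ is nonnegative and nonincreasing. As in (2), $\phi(t)\le2\,\mathrm{OPT}$ for $t\le1+\gamma$.

Take $t=w_i$, so that $\phi(t)=W$. Using level $x_i$ in the minimum that defines $\phi(t+h)$ gives

$$\phi(t+h)\le\phi(t)+h\,c_{ix_i}.$$

Using level $y_i$ in the minimum that defines $\phi(t-h)$, and applying Lemma 4, gives

$$\phi(t-h)\le(1+\beta)\phi(t)-h\,c_{iy_i}.$$

Since $\beta/h=1/K$, these inequalities read

$$c_{ix_i}\ge d(t),\qquad c_{iy_i}\le d(t-h)+\phi(t)/K.$$

So we may take $e_i=d(w_i-h)-d(w_i)+\phi(w_i)/K\ge0$. When we average over the $K$ values of $w_i$, the differences telescope:

$$\mathbb E[e_i\mid w_{-i}]\le\frac{d(1)-d(1+\gamma)}K+\frac{2\,\mathrm{OPT}}K.$$

By concavity, $d(1)\le\phi(1)-\phi(0)\le2\,\mathrm{OPT}$, which finishes the proof. ∎

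By (2) and Lemma 5,

$$c(y)\le(1+\gamma)\mathrm{OPT}+\sum_ie_i,\qquad \mathbb E\Big[\sum_ie_i\Big]\le\frac{\varepsilon^2}2\,\mathrm{OPT}.\tag{4}$$

As $\gamma\le\varepsilon/2$, the bound in expectation follows. By Markov's inequality, $\sum_ie_i$ exceeds $\varepsilon\,\mathrm{OPT}/2$ with probability at most $\varepsilon$. (If $\mathrm{OPT}=0$, every $e_i$ vanishes.) Finally, Lemma 4 gives

$$c_{iy_i}\le(1+\beta)(1+\gamma)\mathrm{OPT}\le(1+3\gamma)\mathrm{OPT}$$

for each $i$, so $c(y)\le(n+\varepsilon)\mathrm{OPT}$ on every run. This proves claim 2.

### 4.3 Individual Rationality and Payments

Level $j_i$ is offered at price zero, so provider $i$'s utility $u_i$ is at least $-c_{ij_i}$. For a dispensable provider this is zero, and no entrance reward is needed. For an indispensable provider, a fixed reward $R\ge c_{ij_i}$ suffices.

Now suppose that all providers are dispensable. Let $\mathrm{OPT}_{-i}$ be the optimal cost subject to $x_i=0$. Exact VCG pays a total of

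$$V=\mathrm{OPT}+\sum_i(\mathrm{OPT}_{-i}-\mathrm{OPT}),$$

and $V\ge\mathrm{OPT}_{-i}\ge\mathrm{OPT}$ for each $i$.

We have $G_{i0}\le(1+\beta)(1+\gamma)\mathrm{OPT}_{-i}\le(1+3\gamma)\mathrm{OPT}_{-i}$. By (2) and (3), we also have $w_ic_{iy_i}+G_{iy_i}\ge\mathrm{OPT}$. Since $u_i\ge0$ and $w_i\ge1$,

$$u_i\le w_iu_i=G_{i0}-(w_ic_{iy_i}+G_{iy_i})\le\mathrm{OPT}_{-i}-\mathrm{OPT}+3\gamma V.$$

The total payment is $c(y)+\sum_iu_i$. By (4), its expectation is at most

$$V+\left(\gamma+\varepsilon^2/2+3n\gamma\right)V\le(1+\varepsilon)V.$$

This completes the proof of Theorem 2.

## 5 A Deterministic Mechanism via Rewarding Slack

We return to constraint (1). Suppose the analyst announces a cap $U>0$, and is willing to abandon the study if the optimal cost exceeds it. The cap concerns the providers' total cost, not the total payment.

Multiply the precisions and $D$ by a common denominator so that they are integers. Let $B$ be the bit length of $q_m$, which is polynomial in the input length. For $k\ge0$, define

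$$A_k(x)=\sum_i\lfloor q_{x_i}/2^k\rfloor,\qquad \mathcal R_k=\{x:A_k(x)\ge D/2^k\}.$$

Then $\mathcal R_0=\mathcal F$, every $\mathcal R_k$ is contained in $\mathcal F$, and $\mathcal R_B=\emptyset$.

Let $\tau=\varepsilon U/B$. An *outcome* is one of the following:

- a *purchase* $(x,k)$ with $0\le k<B$ and $x\in\mathcal R_k$, whose *score* is $c(x)-k\tau$;
- *abandonment*, which assigns level $0$ to everyone and has score $U$.

---

**Algorithm 2: Rewarding Slack**

**Input:** reported costs, the menu, $\alpha$, $U$, and $\varepsilon\in(0,1]$.

1. Find an outcome of minimum score $S$, preferring a purchase in case of a tie. Let $x$ be its assignment.
2. For each $i$, find the minimum score $S_{-i}$ among outcomes that give provider $i$ level $0$.
3. Pay provider $i$ the amount $p_i=S_{-i}-S+c_{ix_i}$.

**Output:** the estimator of Lemma 1, unless the outcome is abandonment.

---

**Theorem 3.** *Algorithm 2 is deterministic, truthful and individually rational for all providers. It runs in time polynomial in the input length and $1/\varepsilon$. Under truthful reports it makes a purchase whenever $\mathrm{OPT}\le U$, and every purchase has variance at most $\alpha$ and cost at most $\min\{\mathrm{OPT},U\}+\varepsilon U$.*

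The claims about purchases are immediate. Every purchase lies in $\mathcal F$. An optimal assignment with $k=0$ has score $\mathrm{OPT}$, so $S\le\min\{\mathrm{OPT},U\}$. The cost of a purchase exceeds its score by $k\tau\le\varepsilon U$. The remaining claims are proved in Sections 5.1 and 5.2.

**Remark 2.** If $\mathrm{OPT}\le U\le\kappa\,\mathrm{OPT}$, then using $\varepsilon/\kappa$ in place of $\varepsilon$ gives a deterministic $(1+\varepsilon)$-approximation. Its running time is polynomial in the input length and $\kappa/\varepsilon$. A wrong choice of $U$ never affects truthfulness, individual rationality, or the variance guarantee for a purchased estimate.

### 5.1 Exact Optimization

The key property is that a minimum-score purchase has no similarly priced competitor with much more precision.

**Lemma 6.** *Let $(x,k)$ be a purchase of minimum score. No assignment $x'$ satisfies both $A_k(x')\ge A_k(x)+n$ and $c(x')<c(x)+\tau$.*

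*Proof.* For every integer $q\ge 0$ we have $\lfloor q/2^{k+1}\rfloor\ge(\lfloor q/2^k\rfloor-1)/2$. Such an $x'$ would therefore satisfy

$$A_{k+1}(x')\ge\frac{A_k(x')-n}2\ge\frac D{2^{k+1}}.$$

Thus $x'\in\mathcal R_{k+1}$, which forces $k+1<B$. The purchase $(x',k+1)$ then has score $c(x')-(k+1)\tau<c(x)-k\tau$, a contradiction. ∎

**Lemma 7.** *Steps 1 and 2 of Algorithm 2 can be carried out exactly in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* For each $k<B$, we build lists $L_0,\dots,L_n$. The entries of $L_i$ assign levels to the first $i$ providers, and we define their cost and their value of $A_k$ by partial sums. The list $L_0$ contains only the empty assignment. To form $L_i$, extend every entry of $L_{i-1}$ by every level, and then prune in three steps:

- (a) Discard entries of cost greater than $(1+\varepsilon)U$.
- (b) For each value of $A_k$, keep one cheapest entry.
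- (c) For each value of $\lfloor\text{cost}/\tau\rfloor$, keep the $n$ entries with the largest $A_k$, or all of them if there are fewer.

Each list has at most $n(2B/\varepsilon+1)$ entries. Among the entries of $L_n$ that lie in $\mathcal R_k$, over all $k$, select the purchase of least score. Then compare it with abandonment.

Every candidate is a valid outcome. It therefore suffices to treat the case in which some purchase attains the minimum score, and to fix its $k$. We show by induction that $L_i$ contains a prefix of some $x$ for which $(x,k)$ has minimum score.

This holds for $i=0$. If it holds for $i-1$, the next prefix of that $x$ is generated. It survives (a), because costs are nonnegative and $c(x)\le U+k\tau\le(1+\varepsilon)U$.

If (b) removes this prefix, substitute the retained entry into $x$. This preserves $A_k$ and does not raise the cost, so the new $(x,k)$ also has minimum score.

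Suppose that (c) removes the resulting prefix. Then its group contains $n$ entries with larger values of $A_k$, and these values are distinct integers by (b). One of them is larger by at least $n$. Being in the same group, that entry costs less than $\tau$ more than the prefix. Substituting it into $x$ contradicts Lemma 6. This completes the induction.

To compute $S_{-i}$, repeat the procedure with provider $i$ restricted to level $0$. All substitutions above respect this restriction, so the proofs are unchanged. In total, $O(n^3mB^2/\varepsilon)$ entries are generated, each of polynomial length. ∎

### 5.2 Truthfulness and Individual Rationality

The set of outcomes and the bonuses do not depend on the reports, so the usual VCG argument applies. Whatever provider $i$ reports, his utility equals $S_{-i}$ minus the score of the selected outcome, evaluated at his true costs and the others' reports. The term $S_{-i}$ does not depend on his report, and truthful reporting minimizes that score. His utility is then $S_{-i}-S\ge0$.

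Abandonment is always available, so $S_{-i}$ is finite even for an indispensable provider. This completes the proof of Theorem 3.

### 5.3 Exponentially Large Menus

**Corollary 1.** *Suppose level $j\in\{1,\dots,m\}$ is a sample of size $j$ with variance $\sigma^2/j$. Suppose also that true and reported costs are nondecreasing in $j$ and are accessed by value queries. Then Theorem 3 holds with running time polynomial in $n$, $\log m$, $1/\varepsilon$ and the bit lengths of the numbers involved.*

*Proof.* Rescale so that $q_j=j$ and $D=\lceil\sigma^2/\alpha\rceil$. Then $B=O(\log m)$. For a fixed $k$, monotonicity lets us restrict all levels to multiples of $2^k$.

For each provider $i$ and each integer $0\le t\le2B/\varepsilon$, use binary search to find the largest such level $z_{it}$ of cost less than $(t+1)\tau$. Call the nonnegative levels $z_{it}-s2^k$, for $0\le s<n$, the *candidates* of provider $i$. There are $O(nB/\varepsilon)$ of them.

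Let $(x,k)$ have minimum score, with all levels multiples of $2^k$. Put $t=\lfloor c_{ix_i}/\tau\rfloor$, which is at most $2B/\varepsilon$. Then $x_i\le z_{it}$. If $x_i$ were not a candidate, replacing it by $z_{it}$ would raise $A_k$ by at least $n$ and the cost by less than $\tau$. This contradicts Lemma 6. We may therefore run the procedure of Lemma 7 on candidates only, both for $S$ and for each $S_{-i}$. ∎

## A Tightness of Our Bounds

In this appendix, algorithms may toss fair coins and run in worst-case polynomial time. We require only the weaker, averaged variance guarantee $\mathbb E[1/Q(x)]\le\alpha$, with $1/0=\infty$.

### A.1 Cost and Variance Cannot Both Be Exact

**Proposition 1.** *Unless P = NP, no such algorithm meets the variance target with expected cost at most $\mathrm{OPT}$ on every feasible instance.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $T$. Let the menu's precisions be the distinct numbers among $a_1,\dots,a_n,T$, and let $\alpha=1/T$. For $j\ge1$, set $c_{ij}=q_j$ if $q_j=a_i$, and $c_{ij}=q_j+1$ otherwise. Then $c(x)\ge Q(x)$, with equality only if every provider $i$ supplies precision $0$ or $a_i$.

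On a yes-instance, $\mathrm{OPT}=T$. By Jensen's inequality,

$$T\ge\mathbb E[c(x)]\ge\mathbb E[Q(x)]\ge\frac1{\mathbb E[1/Q(x)]}\ge T.$$

Equality holds throughout, so strict convexity forces $c(x)=Q(x)=T$ on every run. Running the algorithm with any fixed coins therefore decides Subset Sum. ∎

If exact cost is preferred to exact variance, standard rounding of the kind used in [4] suffices for every $n$. Round precisions up to multiples of $\theta=\varepsilon D/((1+\varepsilon)n)$, and run VCG over the assignments whose rounded precision is at least $D$. This range contains $\mathcal F$, each of its members has precision at least $D-n\theta=D/(1+\varepsilon)$, and a dynamic program over $O(n/\varepsilon)$ truncated totals optimizes over it. The resulting mechanism is deterministic and truthful, with cost at most $\mathrm{OPT}$ and variance at most $(1+\varepsilon)\alpha$.

### A.2 MIDR Rules Cannot Achieve Theorem 2

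An MIDR rule minimizes expected cost over a set of lotteries that is fixed independently of the reports. The following specializes an observation of Dughmi and Roughgarden [9].

**Proposition 2.** *Unless P = NP, no polynomial-time MIDR rule always meets the variance target with expected cost within a finite factor of $\mathrm{OPT}$.*

*Proof.* Use the menu and target of Proposition 1, and suppose that $\sum_{i\in I}a_i=T$. Consider costs that are $0$ when a provider $i\in I$ supplies precision $a_i$, and $1$ for every other purchase. The optimum is zero, so the rule outputs a lottery of cost zero.

Every assignment in this lottery has precision at most $T$. The variance guarantee then forces the lottery to be the single assignment in which exactly the providers $i\in I$ supply their precisions $a_i$. This assignment therefore belongs to the range.

On the costs of Proposition 1, the rule consequently has expected cost at most $T$. The argument given there now decides Subset Sum. ∎
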